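# Structural Causal Ambiguity Sets Remove the Computational Curse of Dimensionality from Wasserstein Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A structural causal ambiguity set keeps the equations of a causal model fixed and perturbs its independent noises in Wasserstein distance. Independence makes the set nonconvex, and optimization over it is usually regarded as harder than optimization over a classical Wasserstein ball. We show that in high dimension it can be exponentially easier. Lagrangian duality fails, but a randomized substitute holds. With a probability that does not depend on the dimension, the best response to an additive loss built from a few nominal samples is almost a global worst case. For $n$ scalar noises with log-Lipschitz densities, this gives an approximation scheme that, at any fixed accuracy, uses $O(1)$ samples and $O(n^2)$ evaluations of a black-box loss. It covers differences of convex Lipschitz losses, composed with linear or sparse smooth structural equations. Over the classical ball with the same center, cost and radius, every nontrivial approximation needs $\exp(\Omega(\sqrt n))$ evaluations, even for convex losses. Further lower bounds show that exponential dependence on the accuracy and on our two regularity parameters is unavoidable.

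## 1 Introduction

Distributionally robust optimization (DRO) judges a decision by its largest expected loss over an ambiguity set. Wasserstein balls are popular largely because duality reduces this maximization to a scalar multiplier and a pointwise perturbation problem.

Ehyaei, Farnadi and Samadi (2025) proposed a smaller set for data generated by a structural causal model. Its members share the nominal structural equations and have independent noises. They showed that the set has statistical advantages, and left open the problem of finding a duality theorem that makes the associated DRO problem tractable. The obstacle is that the expected loss is a multilinear function of $n$ unknown noise laws. This raises two questions.

- **Q1.** What takes the place of strong duality for this set?
- **Q2.** Can a global worst case be found efficiently when $n$ is large?

**Our Contribution.** For Q1, we show that the Lagrangian dual has a gap already for a hinge loss. We then reduce the problem to random *additive* losses, for which duality is exact (Theorem 1). The number of additive losses needed is independent of $n$.

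For Q2, this reduction gives a polynomial-time approximation scheme (Theorem 2). It needs only loss values and nominal samples, and the radius need not be small. It extends to the outer minimization over decisions.

We also prove that no such scheme exists for the classical ball (Theorem 3). Dropping independence therefore makes the ambiguity set convex while making the problem exponentially harder.

| Ambiguity set | Convex set | Laplace or logistic noise | Gaussian noise |
|---|---|---|---|
| Classical Wasserstein | Yes | at least $\exp(c\sqrt n)$ | at least $\exp(c\sqrt n)$ |
| **Structural causal** | No | $O(n^2)$ | at most $\exp((\log n)^{O(1)})$ |

*Table 1: Evaluations needed to approximate the worst-case excess of a convex Lipschitz loss, at fixed radius and accuracy.*

### 1.1 Related Work

**Classical Wasserstein DRO.** Strong duality is due to Mohajerin Esfahani and Kuhn (2018), Blanchet and Murthy (2019), and Gao and Kleywegt (2023). The first of these gives convex programs for maxima of finitely many concave functions. Sinha, Namkoong and Duchi (2018) treat smooth losses when the multiplier is large enough to make the perturbation problem concave.

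**Ambiguity Sets with Independence.** Chaouach, Oomen and Boskos (2023) prove duality over products of Wasserstein balls for additively or multiplicatively separable losses. For other losses they use a convex enlargement. Kharitenko et al. (2025) give a hierarchy of relaxations for i.i.d. components and prove convergence for concave losses. Ghosh and Lam (2019) optimize over independent simulation inputs by a Frank–Wolfe method with local guarantees. We know of no earlier global guarantee, polynomial in $n$, for general convex losses over Wasserstein sets of product measures.

**Sampling and Transport Methods.** Guessing a small sample from an optimal solution and responding to it is an established method for dense constraint problems and games (Arora, Karger and Karpinski 1999; Lipton, Markakis and Mehta 2003). It is related to the low-complexity gradients of Chatterjee and Dembo (2016). Here an optimal law may be singular with respect to the nominal law, so the method does not apply directly. We use the entropy bound under smoothing familiar from Bobkov, Gentil and Ledoux (2001), and a flux comparison in the spirit of Peyre (2018). Hiding spherical caps from an oracle is a standard lower-bound device (Brieden et al. 2001).

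## 2 Preliminary Knowledge

**Data Model.** Consider an additive noise model $X_i=f_i(X_{\mathrm{pa}(i)})+U_i$, $i\in[n]$, on a directed acyclic graph. The noises are real and independent, with joint law $P=\bigotimes_iP_i$. Solving the equations $\mathcal F=\{f_i\}$ gives a bijection $g$ with $X=g(U)$. The transport cost is the Euclidean distance between noise vectors, and $W$ denotes the Wasserstein distance of order two.

**Structural Causal Ambiguity Set.** For a product law $Q$, put
$$w(Q)^2=W(Q,P)^2=\sum_iW(Q_i,P_i)^2 .$$
In this setting, the set of Ehyaei, Farnadi and Samadi is
$$\mathcal B^{\mathcal F}(g_\#P,\delta)=\{g_\#Q:\ Q\text{ is a product law},\ w(Q)\le\delta\}.$$
The classical ball consists of all $g_\#Q$ with $W(Q,P)\le\delta$.

**Worst-Case Excess.** For a loss $\psi$, write $\Psi=\psi\circ g$ and $\mathcal E(Q)=\mathbb E_Q\Psi-\mathbb E_P\Psi$. Define
$$v^{\mathcal F}=\sup_{Q\text{ product},\ w(Q)\le\delta}\mathcal E(Q),\qquad v=\sup_{W(Q,P)\le\delta}\mathcal E(Q).$$
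If $\Psi$ is $L$-Lipschitz, then $0\le v^{\mathcal F}\le v\le L\delta$, and linear losses attain the upper bound. We therefore measure errors in units of $L\delta$. An algorithm may sample from $P$ and evaluate $\Psi$ at points of its choice.

## 3 Sampled Duality for Structural Causal Ambiguity Sets

**Definition 1 (Admissible Losses).** The class $\mathcal L(L,\kappa)$ consists of the $L$-Lipschitz functions $\Psi=\Phi_1-\Phi_2$ on $\mathbb R^n$ such that each $\Phi\in\{\Phi_1,\Phi_2\}$ is $L$-Lipschitz and satisfies
$$\partial_i^2\Phi\ge-k_i\quad(i\in[n]),\qquad\text{for some measurable }k_i\ge0\text{ with }\sum_ik_i(u)^2\le\kappa^2 .$$
The derivatives are distributional. No condition is placed on mixed derivatives.

**Assumption 1.**

(i) Each $P_i$ has finite variance and a positive density $\varphi_i$ whose logarithm is $s$-Lipschitz.

(ii) $\Psi\in\mathcal L(L,\kappa)$.

Part (i) covers Laplace, logistic and finite-variance Student noises. It also covers any empirical law smoothed by a Laplace kernel. The next result verifies part (ii) with constants free of $n$.

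**Proposition 1.** *Suppose the $f_j$ are $C^2$ with $\|\nabla^2f_j\|_F\le B$, that $\|\nabla g\|_{\rm op}\le\Lambda$, and that every node has at most $d$ children. Let $\psi=\psi_1-\psi_2$, where each $\psi_j$ is $\ell$-Lipschitz and is either convex or $C^2$ with $\|\nabla^2\psi_j\|_F\le B'$. Then*
$$\psi\circ g\in\mathcal L\big(2\ell\Lambda,\ \Lambda^2B'+\ell\Lambda^3B\sqrt d\,\big).$$

For linear equations $B=0$, so the graph is unrestricted. The losses include all convex or concave Lipschitz functions, and maxima of a bounded number of concave Lipschitz functions. They also include networks $b^\top(Ax+a)_+$ of any width, with $\ell=|b|\,\|A\|_{\rm op}$.

The usual dual does not solve the problem, even in simple cases.

**Proposition 2 (Duality Gap).** *Let the $P_i$ be centered Laplace laws of variance one, let $\delta=1$, and let $\Psi(u)=(n^{-1/2}\sum_iu_i-4)_+$. For large $n$, with $Q$ ranging over product laws,*
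$$\sup_{w(Q)\le1}\mathbb E_Q\Psi<\frac1{1000},\qquad \inf_{\lambda\ge0}\sup_Q\big\{\mathbb E_Q\Psi+\lambda(1-w(Q)^2)\big\}\ge\frac1{16}.$$

There is no gap for an additive Lipschitz loss $\sum_i\xi_i(u_i)$. Replacing a law by the product of its marginals preserves such a loss and does not increase the distance to $P$. Classical duality therefore gives
$$\sup_{w(Q)\le r}\sum_i\mathbb E_{Q_i}\xi_i=\inf_{\lambda\ge0}\Big\{\lambda r^2+\sum_i\mathbb E\sup_{t\in\mathbb R}\big[\xi_i(U_i+t)-\lambda t^2\big]\Big\}.\tag{1}$$
Our main theorem says that the one-dimensional maximizers in (1) also solve the nonadditive problem. Put
$$S=\max\{1,\ s\delta,\ \kappa\delta/L\}.$$
After rescaling $u$ and $\Psi$, we may assume that $L=\delta=1$ and $s,\kappa\le S$. Definition 2, Theorem 1 and Algorithm 1 use this normalization.

**Definition 2 (Sampled Response).** Fix $\epsilon\in(0,1/10]$ and let $m=\lceil C_0S^{11}\epsilon^{-27}\rceil$, where the absolute constant $C_0$ is fixed in the proof. Draw $u^1,\dots,u^m$ from $P$ and $\lambda$ uniformly from $[\epsilon,6/\epsilon]$, all independently. Set
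$$\xi_i(y)=\frac1m\sum_{j=1}^m\Psi(y,u^j_{-i}),$$
where $(y,u_{-i})$ is $u$ with its $i$th entry replaced by $y$. Let $T_i(x)=x+t$, where $t$ is the smallest maximizer of $\xi_i(x+t)-\lambda t^2$ among the multiples of $\epsilon^8/(2000Sn)$ in $[-1/\epsilon,1/\epsilon]$. The *sampled response* is $T(u)=(T_i(u_i))_{i\le n}$. Its cost is $c(T)=(\mathbb E|T(U)-U|^2)^{1/2}$, where $U\sim P$ is a fresh draw.

**Theorem 1 (Sampled Duality).** *Under Assumption 1, with probability at least $\exp(-CS^{30}\epsilon^{-81})$ the sampled response satisfies*
$$c(T)\le1+24\epsilon\qquad\text{and}\qquad\mathcal E(T_\#P)\ge v^{\mathcal F}-28\epsilon .$$
*Here $C$ is an absolute constant. In particular, the probability bound does not depend on $n$.*

The proof has three steps.

1. Smoothing only the *differences* $Q_i-P_i$ produces a nearly worst law $\bar Q$ whose relative entropy with respect to $P$ is bounded independently of $n$.
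2. A bounded number of draws from $\bar Q$ determines the linearization of $\mathcal E$ at $\bar Q$. By the entropy bound, draws from $P$ do the same with probability bounded below.
3. The function $w^2$ is uniformly convex under mixing of marginals. This forces the best response to the estimated linearization to lie near $\bar Q$.

## 4 An Approximation Scheme

**Algorithm 1: Structural Causal Worst Case**

**Input:** samples from $P$, values of $\Psi$, and parameters $S,\epsilon,\beta$.

1. Generate $M=\lceil\exp(CS^{30}\epsilon^{-81})\log(2/\beta)\rceil$ independent sampled responses. Add the identity map to the list.
2. For each $T$, estimate $c(T)^2$ and $\mathcal E(T_\#P)=\mathbb E[\Psi(T(U))-\Psi(U)]$ by median of means, using $C\epsilon^{-4}\log(M/\beta)$ fresh samples.
3. Among the maps with estimated cost at most $1+25\epsilon$, select the map $T$ with the largest estimated excess.

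**Output:** that estimate, and the map $T^\circ(u)=u+(T(u)-u)/(1+26\epsilon)$.

**Theorem 2 (Global Approximation).** *Let Assumption 1 hold, let $\epsilon,\beta\in(0,1/2]$, and put $N=\exp(C'S^{30}\epsilon^{-81})\log^2(2/\beta)$ for an absolute constant $C'$. Algorithm 1, run with accuracy $\epsilon/62$, uses at most $N$ samples and $n^2N$ loss evaluations. With probability at least $1-\beta$, its estimate is within $\epsilon L\delta$ of $v^{\mathcal F}$, and*
$$(g\circ T^\circ)_\#P\in\mathcal B^{\mathcal F}(g_\#P,\delta),\qquad\mathcal E(T^\circ_\#P)\ge v^{\mathcal F}-\epsilon L\delta .$$

The algorithm never uses the densities. Given the equations, it can be run on observed residuals. It then solves the problem centered at the true law, from a number of observations that is independent of $n$.

**Corollary 1 (Robust Decisions).** *Let $\Theta$ be a compact convex Euclidean set of diameter $D$, and let Assumption 1 hold for every $\Psi_\vartheta$, $\vartheta\in\Theta$. Suppose $\Psi_\vartheta(u)$ is convex in $\vartheta$, with computable subgradients of norm at most $H$. Then $K$ projected subgradient steps, each calling the scheme of Theorem 2 once with failure probability $\beta/(2K)$, return a decision whose worst-case expected loss is within*
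$$\epsilon L\delta+CHD\sqrt{\log(2/\beta)/K}$$
*of the optimum, with probability at least $1-\beta$.*

**Corollary 2 (Gaussian Noise).** *Replace Assumption 1(i) by $P_i=\nu_i*N(0,\sigma^2)$, where the $\nu_i$ have finite variance and can be sampled. For fixed $L,\kappa,\delta,\sigma,\epsilon,\beta$, a sampler for an $\epsilon L\delta$-optimal member of $\mathcal B^{\mathcal F}(g_\#P,\delta)$ can be found, with probability at least $1-\beta$, using $\exp((\log n)^{O(1)})$ evaluations.*

## 5 Lower Bounds

In this section $\delta=1$. Algorithms may be randomized and adaptive, may know $P$, and must succeed with probability at least $2/3$.

**Theorem 3 (Classical Ball).** *Fix $\epsilon\in(0,1/3)$ and $\sigma\ge1$, and let $n$ be sufficiently large. Let $P$ be any law on $\mathbb R^n$ with $\mathbb E|U|^2\le\sigma^2n$. For convex 1-Lipschitz $\Psi$, distinguishing $v\le\epsilon$ from $v\ge1-2\epsilon$ requires at least $\exp(\epsilon^2\sqrt n/(3\sigma))$ evaluations.*

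Thus the trivial estimate $0\le v\le1$ essentially cannot be improved with polynomially many evaluations. This holds on instances covered by Theorem 2 with $\kappa=0$.

The next result shows that the form $\exp(\operatorname{poly}(S,1/\epsilon))$ in Theorem 2 is necessary. In particular, neither the density condition nor the curvature condition can simply be omitted.

**Proposition 3.** *There is $c>0$ such that, for large $\kappa$, $1/\epsilon$ and $s$ and in suitable dimensions, estimating $v^{\mathcal F}$ requires at least:*

*(i) $\exp(c\kappa^2)$ evaluations for error $1/10$ on $\mathcal L(1,\kappa)$, for every product law $P$;*

*(ii) $\exp(c/\epsilon^2)$ evaluations for error $\epsilon$ on $\mathcal L(1,1)$, for every product law $P$;*

*(iii) $\exp(cs^2)$ evaluations for error $1/10$ on convex 1-Lipschitz losses, when the noises are centered Laplace with scale $1/s$.*

## 6 Discussion and Limitations

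Independence was built into ambiguity sets to make them less conservative. Theorems 2 and 3 show that it also has a computational benefit. A classical adversary chooses its direction after seeing the whole noise vector, so it can exploit exponentially many hidden features of the loss. A structural adversary acts on each noise separately, and nearly all of its effect is reproduced by a law of bounded relative entropy.

The exponents in Theorem 1 are large and have not been optimized. The result concerns the dependence on dimension and does not provide practical parameter values. We treat scalar noises and quadratic transport cost, and we take the equations as given. For Gaussian noise we obtain only a quasi-polynomial bound. The lower bounds concern black-box access, so they do not conflict with convex reformulations of classical DRO for explicitly given special losses.

## References

Ambrosio, L.; Gigli, N.; Savaré, G. 2008. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.

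Arora, S.; Karger, D.; Karpinski, M. 1999. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58.

Blanchet, J.; Murthy, K. 2019. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44.

Bobkov, S.; Gentil, I.; Ledoux, M. 2001. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80.

Brieden, A.; Gritzmann, P.; Kannan, R.; Klee, V.; Lovász, L.; Simonovits, M. 2001. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48.

Chaouach, L. M.; Oomen, T.; Boskos, D. 2023. Structured ambiguity sets for distributionally robust optimization. arXiv:2310.20657.

Chatterjee, S.; Dembo, A. 2016. Nonlinear large deviations. *Adv. Math.* 299.

Ehyaei, A.-R.; Farnadi, G.; Samadi, S. 2025. Designing ambiguity sets for distributionally robust optimization using structural causal optimal transport. arXiv:2510.00599.

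Gao, R.; Kleywegt, A. 2023. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48.

Ghosh, S.; Lam, H. 2019. Robust analysis in stochastic simulation: computation and performance guarantees. *Oper. Res.* 67.

Kharitenko, A.; Fochesato, M.; Tsiamis, A.; Schmid, N.; Lygeros, J. 2025. Distributionally robust optimization over Wasserstein balls with i.i.d. structure. arXiv:2503.23543.

Lipton, R.; Markakis, E.; Mehta, A. 2003. Playing large games using simple strategies. *ACM EC*.

Mohajerin Esfahani, P.; Kuhn, D. 2018. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.* 171.

Peyre, R. 2018. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM COCV* 24.

Sinha, A.; Namkoong, H.; Duchi, J. 2018. Certifying some distributional robustness with principled adversarial training. *ICLR*.

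## A Appendix

**Notation.** The letters $C$ and $c$ denote absolute constants. In the proofs of Theorems 1 and 2 we take $L=\delta=1$ and set
$$R=\frac1\epsilon,\quad\zeta=\frac{\epsilon^6}{48S},\quad\alpha=\frac{c_0\zeta^2}{S^2},\quad\eta=\frac{\alpha^2}{S},\quad\tau=\zeta\eta^2,\quad q=2SR,\quad m=\Big\lceil\frac{800R^3S^5}{\alpha\zeta^2}\Big\rceil .$$
The small absolute constant $c_0$ is fixed in Lemma 5 and determines $C_0$.

Let $\mathcal Q$ be the set of product laws $Q$ for which every pair $(P_i,Q_i)$ has a coupling $(U_i,V_i)$ with $|V_i-U_i|\le R$. On the line, the monotone coupling then has this property too, and it is optimal for $W$. We always use monotone couplings, independently across coordinates. Put
$$\mathcal Q_\alpha=\{Q\in\mathcal Q:\ Q_i\ge\alpha P_i\text{ for all }i\}.$$

*Mixtures of product laws are always taken marginal by marginal*, so they are again product laws. In this sense $\mathcal Q$ and $\mathcal Q_\alpha$ are convex sets, and $w^2$ and $\mathrm{KL}(\cdot\|P)$ are convex functions.

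For a family $h=(h_i)_{i\le n}$ of Lipschitz functions on $\mathbb R$, write
$$\langle h,Q\rangle=\sum_i\int h_i\,d(Q_i-P_i),\qquad\|h'\|_r^r=\sum_i\int|h_i'|^r\,dP_i .$$
Finally, let $A_Q$ be the family $(A_Q)_i(y)=\mathbb E_{V\sim Q}\Psi(y,V_{-i})$.

## B Supplementary: Proof Section

### B.1 Proof of Proposition 1

Let $\phi\in\{\psi_1,\psi_2\}$, and first assume that $\phi$ is $C^2$. Put $J=\nabla g$ and $b=J^\top\nabla\phi$, so that $|b|\le\ell\Lambda$. Differentiating $g(u)=f(g(u))+u$ twice gives
$$\nabla^2(\phi\circ g)=J^\top\nabla^2\phi\,J+J^\top\Big(\sum_jb_j\nabla^2f_j\Big)J .$$
The first matrix is positive semidefinite or has Frobenius norm at most $\Lambda^2B'$. Each entry is nonzero in at most $d$ of the matrices $\nabla^2f_j$. By Cauchy–Schwarz, the second matrix therefore has Frobenius norm at most $\Lambda^2\sqrt d\,|b|B$. The Euclidean norm of a diagonal is at most the Frobenius norm, which gives the required $k_i$.

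For nonsmooth convex $\phi$, mollify and take a weak-* limit of the bounded vector fields $(k_i)_i$. ∎

### B.2 Proof of Proposition 2

Let $Q$ be a product law with $w(Q)\le1$. The variable $n^{-1/2}\sum_i(V_i-U_i)$ has mean at most $1$ and, by independence, variance at most $1/n$. Hence
$$\mathbb E_Q\Psi\le\mathbb E\Big(n^{-1/2}\sum_iU_i-3\Big)_++n^{-1/2}\ \longrightarrow\ \mathbb E(Z-3)_+<0.0004,$$
where $Z$ is standard normal.

For the dual, average its objective at $P$, with weight $63/64$, and at the translate of $P$ by $8n^{-1/2}(1,\dots,1)$, with weight $1/64$. The terms in $\lambda$ cancel. The translate has expected loss at least $4$, so the average is at least $1/16$. ∎

### B.3 Proof of Theorem 1

The function $t\mapsto\xi_i(x+t)-\lambda t^2$ is $13\epsilon^{-2}$-Lipschitz on $[-R,R]$. The grid maximizer is therefore optimal on this interval up to $\zeta/(2n)$.

Mollification preserves $\mathcal L(1,S)$, by Jensen's inequality. For the analysis, replace $\Psi$ by a mollification within $\zeta/(4n)$ in the uniform norm, and leave $T$ unchanged. This changes $\mathcal E$ and $v^{\mathcal F}$ by at most $\zeta/2$. It thus suffices to prove the theorem with $27\epsilon$ in place of $28\epsilon$, assuming that $\Phi_1,\Phi_2$ are smooth and that
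$$\xi_i(T_i(x))-\lambda(T_i(x)-x)^2\ge\sup_{|t|\le R}\{\xi_i(x+t)-\lambda t^2\}-\zeta/n.\tag{2}$$

We use two elementary facts. Along $Q^t=(1-t)Q^0+tQ^1$, multilinearity gives
$$\tfrac{d}{dt}\mathcal E(Q^t)=\langle A_{Q^t},Q^1\rangle-\langle A_{Q^t},Q^0\rangle.\tag{3}$$
For $V\sim Q\in\mathcal Q_\alpha$ and any functions $a_i$ on $\mathbb R^n$, independence and $P_i\le Q_i/\alpha$ give
$$\sum_i\int\mathbb E\,a_i(y,V_{-i})^2\,P_i(dy)\le\frac1\alpha\,\mathbb E\sum_ia_i(V)^2.\tag{4}$$

**Lemma 1.** *Let $P_i$ have density $\varphi$ and distribution function $G$. Let $\mu_0,\mu_1$ have finite variance and distribution functions $G+D_0$ and $G+D_1$. Put $\rho=\varphi+S|D_0|+S|D_1|$. Then*
$$\int\frac{D_0^2}{\varphi+S|D_0|}\le W(\mu_0,P_i)^2,$$
$$\int\frac{(D_0-D_1)^2}{4\rho}\le\tfrac12W(\mu_0,P_i)^2+\tfrac12W(\mu_1,P_i)^2-W\big(\tfrac{\mu_0+\mu_1}2,P_i\big)^2 .$$

*Proof.* The number $(a-b)^2$ is the integral of $2|a-y|$ over the points $y$ between $a$ and $b$. Apply this to the quantile coupling and use Fubini's theorem. For a law $\mu$ with distribution function $G_\mu$, we obtain
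$$W(\mu,P_i)^2=\int H_y(G_\mu(y))\,dy,\qquad H_y(r)=2\int_{G(y)}^r\big(G^{-1}(z)-y\big)\,dz .$$
Both $H_y$ and $H_y'$ vanish at $G(y)$. Since $|\varphi'|\le S\varphi$, the function $\varphi\circ G^{-1}$ is $S$-Lipschitz. Hence
$$H_y''(r)=\frac2{\varphi(G^{-1}(r))}\ge\frac2{\varphi(y)+S|r-G(y)|}.$$
Taylor's formula gives the first inequality. Between $G(y)+D_0(y)$ and $G(y)+D_1(y)$ we have $H_y''\ge2/\rho(y)$, which gives the second. ∎

**Lemma 2 (Uniform Convexity).** *For $Q^0,Q^1\in\mathcal Q$, let $\Gamma=\frac12w(Q^0)^2+\frac12w(Q^1)^2-w(\frac{Q^0+Q^1}2)^2$. For every $a\in(0,1)$,*
$$W(Q^0,Q^1)\le3\sqrt a\,\big(w(Q^0)+w(Q^1)\big)+\sqrt{12SR\,\Gamma/a}.$$

*Proof.* Fix $i$ and use the notation of Lemma 1 with $\mu_j=Q_i^j$. Put $w_j=W(\mu_j,P_i)$, and let $\Gamma_i$ be the $i$th summand of $\Gamma$.

Let $(U,V^j)$ couple $P_i$ and $\mu_j$ monotonically. Let $N_j$ be the law of a uniform point on the segment from $U$ to $V^j$. This segment has length at most $R$ and crosses $y$ with probability at least $|D_j(y)|$. Thus $N_j\ge R^{-1}|D_j|\,dy$, and
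$$N:=\tfrac13(P_i+N_0+N_1)\ge\frac{\rho}{3SR}\,dy,\qquad W(N,P_i)\le\max(w_0,w_1).$$

Put $\mu_j^a=(1-a)\mu_j+aN$. By convexity of $W^2$,
$$\sum_{j=0,1}W(\mu_j^a,\mu_j)\le\sqrt a\sum_{j=0,1}W(N,\mu_j)\le3\sqrt a\,(w_0+w_1).$$
The linear interpolation from $\mu_0^a$ to $\mu_1^a$ dominates $aN$. It solves the continuity equation with constant flux $(1-a)(D_0-D_1)$. The Benamou–Brenier inequality bounds the squared distance between the endpoints of such a curve by its kinetic energy (Ambrosio, Gigli and Savaré 2008, Theorem 8.3.1). Together with Lemma 1, it yields
$$W(\mu_0^a,\mu_1^a)^2\le\frac{3SR}a\int\frac{(D_0-D_1)^2}{\rho}\le\frac{12SR}a\,\Gamma_i .$$
Apply the triangle inequality in each coordinate, and then Minkowski's inequality over $i$. ∎

**Lemma 3.** *For $Q\in\mathcal Q$, $w=w(Q)$, and a Lipschitz family $h$,*
$$|\langle h,Q\rangle|\le2w\|h'\|_2+\min\Big\{Sw^2\max_i\|h_i'\|_\infty,\ \ 2S^2w^2\max_i\|h_i\|_\infty,\ \ 4R(1+S^2w^2)\|h'\|_q\Big\}.$$

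*Proof.* Split $\mathbb E[h_i(V_i)-h_i(U_i)]$ according to the event $E_i=\{|V_i-U_i|>1/S\}$.

*Short moves.* Let $V_i^*$ equal $U_i$ on $E_i$ and $V_i$ elsewhere. Let $D$ be the difference between the distribution functions of $V_i^*$ and $U_i$. Then
$$|D(y)|\le\max\{P_i[y-1/S,y],\ P_i[y,y+1/S]\}\le(e-1)\varphi_i(y)/S .$$
Lemma 1 gives $\int D^2/\varphi_i\le e\,W(Q_i,P_i)^2$. The contribution of $E_i^c$ is $-\int h_i'D$. By Cauchy–Schwarz, these contributions total at most $2w\|h'\|_2$ in absolute value.

*Long moves.* We have $\sum_i\mathbb E[|V_i-U_i|;E_i]\le Sw^2$ and $\sum_i\Pr(E_i)\le S^2w^2$. These give the first two bounds in the minimum. For the third, note that
$$|h_i(V_i)-h_i(U_i)|\le Z_i:=\int_{-R}^R|h_i'(U_i+t)|\,dt .$$
A translation by at most $R$ multiplies $\varphi_i$ by at most $e^{SR}$. Hence
$$\Big(\sum_i\mathbb EZ_i^q\Big)^{1/q}\le2Re^{SR/q}\|h'\|_q\le4R\|h'\|_q .$$
Hölder's inequality now bounds $\sum_i\mathbb E[Z_i;E_i]$ by $4R\|h'\|_q(S^2w^2)^{1-1/q}$. ∎

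**Lemma 4.** *Let $\phi\in C^1(\mathbb R)$ satisfy $\phi'\ge-k$ for a function $k\ge0$. Then for all $t$, with norms in $L^2(P_i)$,*
$$\|\phi(\cdot+t)-\phi\|\le C\sqrt{S|t|}\,e^{S|t|}\big(\|\phi\|+\|k\|/S\big).$$

*Proof.* Rescale so that $S=1$. For $|t|>1$, use $\|\phi(\cdot+t)\|\le e^{|t|/2}\|\phi\|$.

For $|t|\le1$ and an integer $j$, let $I=[j,j+1]$ and $I^*=[j-2,j+3]$. Choose $a\in[j-2,j-1]$ and $b\in[j+2,j+3]$ with $|\phi(a)|+|\phi(b)|\le\int_{I^*}|\phi|$. Since $|\phi'|\le\phi'+2k$,
$$z:=\int_a^b|\phi'|\le\int_{I^*}(|\phi|+2k).$$
On $I$, the function $|\phi(\cdot+t)-\phi|$ is at most $z$ and has integral at most $|t|z$. The integral of its square is therefore at most $5|t|\int_{I^*}(|\phi|+2k)^2$. The density varies by a factor of at most $e^5$ on $I^*$. Insert it and sum over $j$. ∎

**Lemma 5 (Reduction to Bounded Entropy).** *For every $Q\in\mathcal Q$, with $w=w(Q)$, there is $\widetilde Q\in\mathcal Q_\alpha$ such that:*

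*(i) $w(\widetilde Q)\le w$ and $\mathrm{KL}(\widetilde Q\|P)\le w^2/(2\eta^2)$;*

*(ii) $|\langle A_{Q'},\widetilde Q\rangle-\langle A_{Q'},Q\rangle|\le\zeta(1+w^2)$ for all $Q'\in\mathcal Q_\alpha$;*

*(iii) $|\mathcal E(\widetilde Q)-\mathcal E(Q)|\le\zeta(1+w^2)$.*

*Proof.* Let $Z$ be an independent standard normal variable and let $\gamma$ be the law of $\eta Z$. Define
$$\theta=\frac{1-\alpha}{\mathbb Ee^{S\eta|Z|}},\qquad\widetilde Q_i=P_i+\theta\,(Q_i-P_i)*\gamma .$$
Since $S\eta=\alpha^2$, we have $1-\theta\le C\alpha$.

(i) The density satisfies $\varphi_i*\gamma\le\varphi_i\,\mathbb Ee^{S\eta|Z|}$. Therefore $\nu_i:=P_i-\theta P_i*\gamma\ge\alpha P_i$, and
$$P_i=\nu_i+\theta P_i*\gamma,\qquad\widetilde Q_i=\nu_i+\theta Q_i*\gamma .$$
Leave $\nu_i$ in place and couple the remaining parts by $(U_i+\eta Z,V_i+\eta Z)$. This shows that $\widetilde Q\in\mathcal Q_\alpha$ and $w(\widetilde Q)\le w$. Joint convexity of relative entropy, used twice, gives
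$$\mathrm{KL}(\widetilde Q_i\|P_i)\le\mathrm{KL}(Q_i*\gamma\,\|\,P_i*\gamma)\le\frac{\mathbb E(V_i-U_i)^2}{2\eta^2}.$$
Summing over $i$ proves (i).

(ii) Write $A=A_{Q'}$. Each $A_i$ is 1-Lipschitz, and (4) gives $\|A'\|_2\le\alpha^{-1/2}$. By the first bound of Lemma 3,
$$|\langle A,Q\rangle|\le2w/\sqrt\alpha+Sw^2.\tag{5}$$

Let $h_i=A_i*\gamma-A_i$, so that $\|h_i\|_\infty\le\eta$. For $\Phi\in\{\Phi_1,\Phi_2\}$ and $V\sim Q'$, apply Lemma 4 to
$$\phi(y)=\mathbb E\,\partial_i\Phi(y,V_{-i}),\qquad k(y)=\mathbb E\,k_i(y,V_{-i}).$$
By (4), the sums over $i$ of $\|\phi\|^2$ and of $\|k\|^2/S^2$ are each at most $1/\alpha$. Minkowski's inequality gives
$$\|h'\|_2\le C\alpha^{-1/2}\,\mathbb E\big[\sqrt{S\eta|Z|}\,e^{S\eta|Z|}\big]\le C\sqrt\alpha .$$
The second bound of Lemma 3 now yields $|\langle h,Q\rangle|\le C\sqrt\alpha\,w+2S\alpha^2w^2$.

Finally, $\langle A,\widetilde Q\rangle=\theta\langle A+h,Q\rangle$. Together with (5), this implies
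$$|\langle A,\widetilde Q\rangle-\langle A,Q\rangle|\le CS\sqrt\alpha\,(1+w^2).\tag{6}$$

(iii) Let $Q^\alpha=(1-\alpha)Q+\alpha P$. Then $|\mathcal E(Q^\alpha)-\mathcal E(Q)|\le W(Q^\alpha,Q)\le\sqrt\alpha\,w$. The segment from $Q^\alpha$ to $\widetilde Q$ lies in $\mathcal Q_\alpha$. By (3), the derivative of $\mathcal E$ at a point $Q'$ of this segment is
$$\langle A_{Q'},\widetilde Q\rangle-(1-\alpha)\langle A_{Q'},Q\rangle .$$
By (5) and (6), its absolute value is at most $CS\sqrt\alpha(1+w^2)$.

Since $S\sqrt\alpha=\sqrt{c_0}\,\zeta$, a small enough $c_0$ gives both (ii) and (iii). ∎

**Lemma 6.** *There are $\bar Q\in\mathcal Q_\alpha$ and $\bar\lambda\in[\epsilon,5/\epsilon]$ with*
$$w(\bar Q)\le1+\epsilon,\qquad\mathcal E(\bar Q)\ge v^{\mathcal F}-5\epsilon,\qquad\mathrm{KL}(\bar Q\|P)\le2/\tau,$$
*such that the function $\ell(Q)=\langle A_{\bar Q},Q\rangle-\bar\lambda w(Q)^2$ satisfies*
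$$\ell(Q)\le\ell(\bar Q)+2\zeta(1+w(Q)^2)\qquad\text{for all }Q\in\mathcal Q.\tag{7}$$

*Proof.* Let $\omega(z)=\epsilon z+\epsilon^{-2}(z-1)_+^2$ and
$$J(Q)=\mathcal E(Q)-\omega(w(Q)^2)-\tau\,\mathrm{KL}(Q\|P).$$
The set $\mathcal Q_\alpha$ is weakly closed and has uniformly integrable second moments, so it is $W$-compact. The function $J$ is upper semicontinuous. Let $\bar Q$ maximize it over $\mathcal Q_\alpha$, and put $z=w(\bar Q)^2$ and $\bar\lambda=\omega'(z)$.

*Size.* From $J(\bar Q)\ge J(P)=0$ we get $\omega(z)+\tau\,\mathrm{KL}(\bar Q\|P)\le\sqrt z$. If $z>1$, this gives $z-1\le\epsilon z^{1/4}\le\epsilon z$. Thus $z\le1+2\epsilon$. The bounds on $w(\bar Q)$, on $\bar\lambda$ and on the entropy follow.

*Value.* Take any product law $Q$ with $w(Q)\le1$, and cancel every coordinate move longer than $R$. The resulting law lies in $\mathcal Q$ and has $w\le1$. The excess falls by at most
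$$\sum_i\mathbb E\big[|V_i-U_i|;\ |V_i-U_i|>R\big]\le1/R=\epsilon .$$
Applying Lemma 5 to the truncated law gives a competitor in $\mathcal Q_\alpha$. Hence
$$\mathcal E(\bar Q)\ge J(\bar Q)\ge\mathcal E(Q)-\epsilon-2\zeta-\epsilon-\zeta/2\ge\mathcal E(Q)-5\epsilon .$$

*First-order condition.* Let $Q\in\mathcal Q$ and $Q^t=(1-t)\bar Q+t\widetilde Q$. Convexity of $w^2$ and of the entropy, together with monotonicity of $\omega$, gives
$$J(\bar Q)\ge J(Q^t)\ge\mathcal E(Q^t)-\omega\big((1-t)z+t\,w(\widetilde Q)^2\big)-\tau\,\mathrm{KL}(\bar Q\|P)-t\tau\,\mathrm{KL}(\widetilde Q\|P).$$
Equality holds at $t=0$. Differentiating there and using (3),
$$\ell(\widetilde Q)-\ell(\bar Q)\le\tau\,\mathrm{KL}(\widetilde Q\|P)\le\zeta w(Q)^2/2 .$$
By Lemma 5(i) and (ii), $\ell(Q)\le\ell(\widetilde Q)+\zeta(1+w(Q)^2)$. This proves (7). ∎

**Lemma 7.** *With probability at least $\frac14e^{-4m/\tau}$ over $u^1,\dots,u^m\sim P$,*
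$$|\langle\xi-A_{\bar Q},Q\rangle|\le\zeta(1+w(Q)^2)\qquad\text{for all }Q\in\mathcal Q.\tag{8}$$

*Proof.* Put $h=\xi-A_{\bar Q}$. Let $\Omega$ be the event that $\|h'\|_r\le4\sqrt{q/(m\alpha)}$ for both $r=2$ and $r=q$. On $\Omega$, the third bound of Lemma 3 gives
$$|\langle h,Q\rangle|\le20RS^2\sqrt{q/(m\alpha)}\,\big(1+w(Q)^2\big).$$
By the choice of $m$, this implies (8).

Suppose first that the $u^j$ are drawn from $\bar Q$. Then $h_i'(y)$ is a centered average of $m$ independent copies of $Y=\partial_i\Psi(y,V_{-i})$, where $V\sim\bar Q$ and $|Y|\le1$. For $r\ge2$, symmetrization and Khintchine's inequality give
$$\mathbb E|h_i'(y)|^r\le(4r/m)^{r/2}\,\mathbb E|Y|^r\le(4r/m)^{r/2}\,\mathbb EY^2 .$$
By (4), $\mathbb E\|h'\|_r^r\le(4r/m)^{r/2}/\alpha$. Markov's inequality at $r=2$ and $r=q$ shows that $\bar Q^{\otimes m}(\Omega)\ge1/2$.

Now apply the data-processing inequality to the indicator of $\Omega$:
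$$\frac{2m}\tau\ge\mathrm{KL}(\bar Q^{\otimes m}\|P^{\otimes m})\ge\frac12\log\frac1{P^{\otimes m}(\Omega)}-\log2 .$$
Rearranging proves the lemma. ∎

**Completion of the proof.** With probability at least $(\zeta\epsilon/24)e^{-4m/\tau}$, inequality (8) holds and $\lambda\in[\bar\lambda,\bar\lambda+\zeta]$. Since $m/\tau\le CS^{30}\epsilon^{-81}$, this probability has the required form. We work on this event.

Put $\hat\ell(Q)=\langle\xi,Q\rangle-\lambda w(Q)^2$. Then $|\hat\ell-\ell|\le2\zeta(1+w^2)$ on $\mathcal Q$. Let $\hat Q=T_\#P\in\mathcal Q$, and write $\hat w=w(\hat Q)$ and $\bar w=w(\bar Q)$. Integrating (2) along monotone couplings gives, for every $Q\in\mathcal Q$,
$$\hat\ell(Q)\le\langle\xi,\hat Q\rangle-\lambda c(T)^2+\zeta\le\hat\ell(\hat Q)+\zeta.\tag{9}$$

Let $Q^*=(\hat Q+\bar Q)/2$ and $B=1+\hat w^2+\bar w^2$. By (7) and (9), respectively,
$$\ell(Q^*)\le\ell(\bar Q)+2\zeta B,\qquad\ell(Q^*)\le\ell(\hat Q)+5\zeta B .$$
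Average these inequalities. The linear terms cancel, so the quantity $\Gamma$ of Lemma 2 for the pair $\hat Q,\bar Q$ satisfies $\bar\lambda\Gamma\le4\zeta B$. Hence $12SR\,\Gamma\le\epsilon^4B$.

Lemma 2 with $a=\epsilon^2$, together with $\hat w\le\bar w+W(\hat Q,\bar Q)$, now gives
$$W(\hat Q,\bar Q)\le3\epsilon(\hat w+\bar w)+\epsilon\sqrt B\le4\epsilon\big(1+2\bar w+W(\hat Q,\bar Q)\big).$$
Since $\epsilon\le1/10$ and $\bar w\le1.1$, we obtain $W(\hat Q,\bar Q)\le22\epsilon$. Consequently $\mathcal E(\hat Q)\ge v^{\mathcal F}-27\epsilon$ and $\hat w\le1+23\epsilon$.

Finally, taking $Q=\hat Q$ in the first inequality of (9) gives $c(T)^2\le\hat w^2+\zeta/\epsilon$. Thus $c(T)\le1+24\epsilon$. ∎

### B.4 Proof of Theorem 2

Consider Algorithm 1 with accuracy $\epsilon\le1/10$. With probability at least $1-\beta/2$, some candidate satisfies the conclusion of Theorem 1.

Fix any candidate $T$. The variable $|T(U)-U|^2$ is a sum of independent terms in $[0,R^2]$, so its variance is at most $R^2c(T)^2$. The variance of $\Psi(T(U))-\Psi(U)$ is at most $c(T)^2$. Median of means with $k$ samples has error at most $C\sqrt{\mathrm{Var}\cdot\log(1/\beta')/k}$, with probability at least $1-\beta'$. By a union bound, with probability at least $1-\beta/2$, both estimates have error at most $\epsilon c(T)$ for every candidate. In particular, each cost $c(T)$ is estimated within $\epsilon$.

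The good candidate therefore survives step 3, and every survivor has $c(T)\le1+26\epsilon<4$. The selected map has excess at least $v^{\mathcal F}-36\epsilon$. Passing to $T^\circ$ makes the cost at most one and changes the excess by at most $26\epsilon$. Since $T^\circ$ acts coordinatewise, $T^\circ_\#P$ is feasible and $62\epsilon$-optimal. The reported estimate lies in $[v^{\mathcal F}-32\epsilon,\ v^{\mathcal F}+30\epsilon]$.

Each candidate uses $m+C\epsilon^{-4}\log(M/\beta)$ samples. Computing $T(u)$ once takes $O(n^2mS\epsilon^{-9})$ evaluations. Replacing $\epsilon$ by $\epsilon/62$ gives the stated bounds. ∎

### B.5 Proof of Corollary 1

Let $\mathcal R(\vartheta)$ be the worst-case expected loss and let $\vartheta^*$ minimize it. At the iterate $\vartheta_k$, obtain a law $Q^k$ from Theorem 2. Draw one point from $Q^k$ and take a subgradient $z_k$ of the loss there. Make a projected step with step size $D/(H\sqrt K)$. Telescoping squared distances gives
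$$\sum_k\langle z_k,\vartheta_k-\vartheta^*\rangle\le HD\sqrt K .$$

The conditional mean $\bar z_k$ of $z_k$ is a subgradient of $\vartheta\mapsto\mathbb E_{Q^k}\Psi_\vartheta$. If all calls succeed, each $Q^k$ is feasible and nearly optimal, so
$$\mathcal R(\vartheta_k)-\mathcal R(\vartheta^*)\le\epsilon L\delta+\langle\bar z_k,\vartheta_k-\vartheta^*\rangle .$$
By Azuma's inequality, $\sum_k\langle\bar z_k-z_k,\vartheta_k-\vartheta^*\rangle\le CHD\sqrt{K\log(2/\beta)}$ with probability at least $1-\beta/2$. Since $\mathcal R$ is convex, the average of the iterates satisfies the claim. ∎

### B.6 Proof of Corollary 2

For $t\ge1$, let $\chi_t$ have density proportional to $e^{-x^2/2}$ on $[-t,t]$ and to $e^{t^2/2-t|x|}$ elsewhere. Its log-density is $t$-Lipschitz. The unnormalized density dominates $e^{-x^2/2}$ and agrees with it on $[-t,t]$. Leaving the common Gaussian part in place gives
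$$W(\chi_t,N(0,1))^2\le Ct^2e^{-t^2/2}.$$

Replace the Gaussian factor of each $P_i$ by $\chi_t$ scaled by $\sigma$, and call the resulting product law $P'$. Convolution preserves the Lipschitz bound on a log-density, so $P'$ satisfies Assumption 1(i) with $s=t/\sigma$. For $t=C\sqrt{\log(2+n\sigma/(\epsilon\delta))}$ we have $W(P,P')\le\epsilon\delta$.

Apply Theorem 2 at $P'$ with radius $(1-\epsilon)\delta$. Its output is feasible for the original problem. Conversely, every originally feasible law is within $(1+\epsilon)\delta$ of $P'$. Shrinking its displacements from $P'$ brings it into the new set and moves it by at most $2\epsilon\delta$. The total error is at most $3\epsilon L\delta$, and $S=O(\sqrt{\log n})$. Replace $\epsilon$ by $\epsilon/3$. ∎

### B.7 Proof of Theorem 3

We use the following observation. Let $\Psi_0$ be fixed and $\Psi_1$ random, with $\Pr(\Psi_1(x)\ne\Psi_0(x))\le b$ for every $x$. Then an algorithm making $N$ evaluations behaves identically on both with probability at least $1-Nb$. To see this, fix its random seed and take a union bound over the queries it makes on $\Psi_0$.

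Let $a$ be uniform on the unit sphere and put $\pi(t)=\Pr(a_1\ge t)$. The density of the coordinate $a_1$ is proportional to $(1-z^2)^{(n-3)/2}$. Set $h=\epsilon/(\sigma\sqrt n)$. For $z\in[\epsilon,1)$,
$$\log\frac{1-(z-h)^2}{1-z^2}\ge z^2-(z-h)^2\ge h\epsilon .$$
Therefore $\pi(\epsilon)\le e^{-(n-3)h\epsilon/2}\,\pi(\epsilon-h)$.

Draw $K=\lceil n/\pi(\epsilon-h)\rceil$ independent uniform unit vectors $a^k$, and define
$$\Psi_0(x)=\epsilon|x|,\qquad\Psi_1(x)=\max\Big\{\epsilon|x|,\ \max_{k\le K}\langle a^k,x\rangle\Big\}.$$
Both functions are convex and 1-Lipschitz. The observation applies with $b=(n+1)e^{-(n-3)h\epsilon/2}$. For $\Psi_0$ we have $v\le\epsilon$.

Call $x$ *good* if $\Psi_1(x)=\epsilon|x|$ and $\langle a^k,x\rangle\ge(\epsilon-h)|x|$ for some $k$. A fixed $x$ fails to be good with probability at most $b+e^{-n}$. Move each good point to $x+a^k$, using the first such $k$, and leave the other points in place. This costs at most one, and it gains at least $1-h|x|$ at every good point. For $\Psi_1$ we thus have
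$$v\ge P(\text{good})-h\,\mathbb E|U|\ge P(\text{good})-\epsilon .$$
By Markov's inequality, $v\ge1-2\epsilon$ with probability $1-o(1)$ over the vectors $a^k$. A successful algorithm must therefore have $Nb\ge1/3-o(1)$. This gives the claim for large $n$. ∎

### B.8 Proof of Proposition 3

We use the observation from Section B.7.

(i) Let $\Psi_0=0$. Let $\mathcal Z$ be a uniformly random translate of the lattice $2n^{-1/2}\mathbb Z^n$, and put
$$\Psi_1(x)=\big(\tfrac14-\operatorname{dist}(x,\mathcal Z)^2\big)_+ .$$
This function is 1-Lipschitz, and $\Psi_1(x)+|x|^2$ is convex. Hence $\Psi_1\in\mathcal L(1,2\sqrt n)$.

For fixed $x$, the squared distance is a sum of $n$ independent variables in $[0,1/n]$, with total mean $1/3$. Hoeffding's inequality gives $b=e^{-n/72}$. By Markov's inequality, $\mathbb E_P\Psi_1\le0.01$ with probability $1-o(1)$.

Rounding to $\mathcal Z$ acts coordinatewise, costs at most one, and makes the loss equal to $1/4$. So $v^{\mathcal F}\ge0.24$ for $\Psi_1$ with probability $1-o(1)$, while $v^{\mathcal F}=0$ for $\Psi_0$. Take $n=\lfloor\kappa^2/4\rfloor$.

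(ii) Divide the losses in (i) by $2\sqrt n$, and take $n=\lfloor(20\epsilon)^{-2}\rfloor$.

(iii) Take $n=\lfloor(s/100)^2\rfloor$, so that $\mathbb E|U|\le0.02$. Let $\Psi_0(x)=|x|/2$ and $\Psi_1(x)=\max\{|x|/2,\langle a,x\rangle\}$, with $a$ uniform on the unit sphere. The spherical cap bound gives $b=e^{-n/8}$. For $\Psi_0$ we have $v^{\mathcal F}\le1/2$. For $\Psi_1$, translation by $a$ preserves independence and gives $v^{\mathcal F}\ge0.98$. ∎
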